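# The Cost of Removing One Layer: Exact Computation by Sum-Product Networks with Unit-Cost Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact computation by sum-product networks with arbitrary complex weights, in which a product unit may raise its inputs to arbitrary positive integer powers at no extra cost. In this model, removing a single layer can be as expensive as possible. For every $d\ge 3$, there are networks with one input, depth $d$ and only $d$ units whose equivalents of depth $d-1$ need arbitrarily many units as the exponents grow. On $n$ Boolean inputs, we give a network of depth $d$ with at most $n+d$ weights whose smallest equivalent of depth $d-1$ has exactly $2^n$ weights, the size of a lookup table. This second network uses one transcendental weight and an exponent doubly exponential in $n$.

## 1 Introduction and prior work

A common way to measure the value of depth is to fix a function computed by a small deep network and ask how large a shallower network for it must be. Delalleau and Bengio [6] did this for sum-product networks. They measured size by the number of units, and they allowed a product unit to take several connections from one input, so that any power costs a single unit. For two families $\mathcal F$ and $\mathcal G$ they proved exponential lower bounds against networks of depth two. They left open what happens on discrete inputs. We ask how large the gap can be in this model, when the shallower network may keep all layers but one and may use weights of any sign.

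Separations between consecutive depths are now known in several settings. Martens and Medabalimi [17] obtained a superpolynomial one for decomposable and complete networks, and Chillara *et al.* [5] an exponential one for multilinear circuits of constant depth. For positive weights, Bhargav *et al.* [2] separate polynomial size at product depth $\Delta+1$ from size $n^{\Omega(n^{1/\Delta})}$ at product depth $\Delta$. For unrestricted weights, Limaye, Srinivasan and Tavenas [16] proved a superpolynomial hierarchy at constant depths. For ReLU networks, Safran [21] proved an exponential hierarchy, and Krishnan and Mossel [14] a size-depth tradeoff on Boolean inputs.

Counting a power as one operation is also the convention of additive complexity [4, 10] and of Koiran's circuits with high-powered inputs [13]. Lower bounds and identity tests have been developed for particular shallow architectures with large powers [9, 12]. Fuchs, Mantova and Zannier [8] proved deep bounds on the number of terms of a polynomial that are independent of the exponents. These concern one level of powers of $x$. At the smallest depths an unbounded gap is easy: $(1+x^N)^N$ takes three units and has $N+1$ terms. We know of no earlier result giving an unbounded gap at every depth.

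We prove two results for every $d\ge3$. In both, the shallower network may use arbitrary complex weights and arbitrarily large exponents.

- **Real inputs (Corollary 1).** Start from $x$ and alternately raise to the power $N$ and add 1, for $d$ steps. For $N\ge16$, every network of depth less than $d$ that computes the result has at least $(\ln N/\ln\ln N)^{1/3}-d-5$ units. Thus no function of a network's number of units bounds the cost of removing a layer.
- **Boolean inputs (Corollary 2).** Apply $d-1$ such steps to $\pi+\sum_{j=1}^n2^{j-1}b_j$, with $\log_2N\ge(2d\,4^n)^4$. The least number of weights in a network of depth less than $d$ that agrees with this function on $\{0,1\}^n$ is exactly $2^n$.

The proofs make a large integer exponent behave like an irrational one, for which nesting arguments go back to Liouville (see [20]). We use Ax's argument with differential forms [1]. Versions of it that are uniform in the exponents are due to Zilber [22] and to Bombieri, Masser and Zannier [3], and our count of dimensions follows the predimension viewpoint of [22]. For explicit bounds we borrow a stabilization device from zero estimates [19] and a use of vanishing theorems that goes back to Esnault and Viehweg [7]. The new step is a level-by-level count, which shows that each input point on which a network saves a level of powers costs it one weight.

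All our lower bounds concern exact computation and polynomials of very high degree. Unlike $\mathcal F$ and $\mathcal G$, our deep networks use powers themselves. The results therefore do not improve the bounds of [2, 5, 16] for low-degree polynomials, or when repeated connections are counted separately.

Section 2 fixes the model. Sections 3 and 4 treat a family $\mathcal P$ with one real input and a family $\mathcal Q$ with Boolean inputs.

## 2 Sum-product networks

**Definition 1.** *A network is a directed acyclic graph with one output. Its input nodes are variables and the constant 1. Every other node is a unit with at least one predecessor. A sum unit computes $\sum_v w_vv$ with weights $w_v\in\mathbb C$. A product unit computes $\prod_v v^{e_v}$ with integer exponents $e_v\ge1$. In both cases $v$ ranges over the predecessors.*

**Definition 2.** *The depth of a network is the largest number of units on a path. Its number of weights is the number of edges entering sum units.*

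**Definition 3.** *A power unit is a product unit with some exponent greater than 1. The power depth of a network is the largest number of power units on a path.*

Call a network *reduced* if no product unit feeds a product unit and every unit has a path to the output.

**Lemma 1.** *Every network can be made reduced without changing its output or increasing its depth, its number of units or its number of weights. A reduced network with $W$ weights has at most $2W+1$ units. If its power depth is $k$, then its depth is at least $2k-1$, and at least $2k$ if every power unit has a sum unit as a predecessor.*

*Proof.* Rewrite each product unit as a monomial in its nearest ancestors that are not product units, then delete unused units. Each sum unit has a weight, and each product unit other than the output is the source of a weighted edge. This gives the bound $2W+1$. On any path, two power units are separated by a sum unit. Under the last hypothesis, the path can also be chosen to enter its first power unit from a sum unit. $\square$

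## 3 The family $\mathcal P$

### 3.1 Definition

Fix an integer $N\ge2$. Let $P_0=x$, and for $k\ge1$ let

$$P_{2k-1}=P_{2k-2}^{\,N},\qquad P_{2k}=1+P_{2k-1}.$$

For example, $P_5=\big(1+(1+x^N)^N\big)^N$. The family $\mathcal P$ consists of the polynomials $P_d$ for all $d$ and $N$. The defining network for $P_d$ has depth $d$, one unit per layer, and all weights equal to 1.

### 3.2 Theoretical results

The main result is Corollary 1. It follows from a more general statement, Proposition 1, which we use again in Section 4. The proof has three steps.

1. Regard the values of all units as one point. Place it on a variety of bounded degree that satisfies all low-degree equations of the computation, and record each power only by a logarithmic differential form (Lemmas 2 and 3).
2. Show that a large exponent $N$ causes no accidental linear dependence (Lemmas 4 and 5).
3. Count independent forms level by level (Proposition 1).

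Let $\mathbb A$ be an algebraic closure of $\mathbb C(x)$. The derivation $\partial=\mathrm d/\mathrm dx$ extends to $\mathbb A$ and has kernel $\mathbb C$. For an irreducible variety $V\subseteq\mathbb C^m$ with coordinates $X_1,\dots,X_m$, write $L=\mathbb C(V)$ for its function field and $\Omega=\Omega_{L/\mathbb C}$ for its space of rational 1-forms. For a field $\mathbb C\subseteq E\subseteq L$, the space $\Omega_{L/E}$ is the quotient of $\Omega$ by the $L$-span of $\mathrm dE$. We write $\operatorname{dlog}f=\mathrm df/f$.

We use Bézout's inequality [11]: $\deg(V\cap V')\le\deg V\cdot\deg V'$, where the degree of an algebraic set is the sum of the degrees of its components. In particular, the zero set in $\mathbb C^m$ of any polynomials of degree at most $t$ has degree at most $t^m$.

**Lemma 2.** *Let $V\subseteq\mathbb C^m$ be an irreducible component, of codimension $q$, of the zero set of some polynomials of degree at most $t$. Then there are polynomials $G_1,\dots,G_q$ of degree at most $qt$ that vanish on $V$ and whose gradients are linearly independent over $\mathbb C(V)$.*

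*Proof.* Assume $q\ge1$. The homogenized polynomials generate an ideal sheaf $\mathfrak a$ on $\mathbb P^m$ such that $\mathfrak a(t)$ is globally generated. Take a log resolution of $\mathfrak a$. Let $a_i$ and $k_i$ be the orders of $\mathfrak a$ and of the Jacobian along its prime divisors $H_i$. We may assume that one $H_i$ gives the order of vanishing along $V$, and this divisor has $k_i=q-1$.

Let $\lambda$ be the minimum of $(k_i+1)/a_i$ over the divisors with image $\overline V$. These all have $a_i\ge1$, so $\lambda\le q$.

The multiplier ideal $\mathcal J=\mathcal J(\mathfrak a^\lambda)$ consists of the functions of order at least $\lfloor\lambda a_i\rfloor-k_i$ along every $H_i$. At the generic point of $V$, only divisors whose image contains $V$ matter. If the image is larger than $\overline V$, then $a_i=0$ because $V$ is a component, and there is no condition. For the other divisors the required order is at most 1, with equality at least once. So the stalk of $\mathcal J$ at the generic point of $V$ is the maximal ideal.

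Nadel's vanishing theorem [15, §9.4] gives $H^j(\mathbb P^m,\mathcal J(\nu))=0$ whenever $j>0$ and $\nu+m+1>\lambda t$. This applies to $\nu=qt-j$ for $1\le j\le m$. By Mumford's regularity theorem [15, §1.8], these vanishings imply that $\mathcal J(qt)$ is globally generated. Hence polynomials of degree at most $qt$ generate the maximal ideal above. Some $q$ of them form a regular system of parameters, and in characteristic zero their gradients are independent over the residue field $\mathbb C(V)$. $\square$

Let $p\in\mathbb A^m$ and $J=\{j:p_j\ne0\}$. Call a form $\sum_{j\in J}e_j\operatorname{dlog}X_j$ with $e_j\in\mathbb C$ *null at $p$* if $\sum_{j\in J}e_j\,\partial p_j/p_j=0$. Every monomial relation among the nonzero coordinates of $p$ gives such a form.

**Lemma 3.** *Let $m\ge2$ and $p\in\mathbb A^m$ with $p_1=x$. There is an irreducible variety $V\subseteq\mathbb C^m$ of degree at most $m^{2m^2}$ with the following properties.*

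*(a) Every complex polynomial that vanishes on $V$ vanishes at $p$.*

*(b) Every complex polynomial of degree at most $m$ that vanishes at $p$ vanishes on $V$.*

*(c) If some forms null at $p$ are $\mathbb C$-linearly independent in $\Omega$, then together with $\mathrm dX_1$ they are $L$-linearly independent.*

*Proof.* The complex polynomials vanishing at $p$ form a prime ideal, whose zero set is an irreducible curve $\Gamma$. Let $Z_t$ be the zero set of its members of degree at most $t$. Let $\delta(t)$ be the largest dimension of a component of $Z_t$ that contains $\Gamma$.

The function $\delta$ is non-increasing with values in $\{1,\dots,m\}$. So $\delta(t)=\delta(m^2t)$ for some $t\in\{m,m^3,\dots,m^{2m-1}\}$. Let $V$ be a component of $Z_{m^2t}$ of this dimension containing $\Gamma$. Then $V$ is also a component of $Z_t$, and $\deg V\le t^m\le m^{2m^2}$. Property (a) holds because $\Gamma\subseteq V$. Property (b) holds in a stronger form:

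$$\text{a polynomial of degree at most }m^2t\text{ that vanishes at }p\text{ vanishes on }V.\tag{1}$$

For (c), choose a maximal family $\omega_1,\dots,\omega_r$ of null forms that is $L$-independent in $\Omega$. It suffices to show that every null form is a $\mathbb C$-combination of these in $\Omega$, and that $\mathrm dX_1$ is not an $L$-combination of them.

Take $G_1,\dots,G_q$ from Lemma 2, so that $\Omega$ is the quotient of $L^m$ by their gradients. Let $\Pi=\prod_{j\in J}X_j$. Consider the matrix whose rows are the coefficient vectors of

$$\mathrm dG_1,\dots,\mathrm dG_q,\ \Pi\omega_1,\dots,\Pi\omega_r.$$

Its entries are polynomials of degree at most $mt$, and its rank over $L$ is $q+r\le m$. Let $B_0$ be a maximal minor that is nonzero on $V$. It has degree at most $m^2t$, so $B_0(p)\ne0$ by (1).

Put $\mathcal O=\mathbb C[V][1/(B_0\Pi)]$. The module $\Omega_{\mathcal O/\mathbb C}$ is generated by the $\omega_j$ and the $\mathrm dX_l$ for the columns $l$ outside the minor. There are $\dim V$ of these generators, so they form a free basis. In particular, identities between forms with coefficients in $\mathcal O$ can be checked over $L$.

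Evaluation at $p$ is a homomorphism $\mathcal O\to\mathbb A$. It gives a linear functional $\tau$ on $\Omega_{\mathcal O/\mathbb C}\otimes_{\mathcal O}\mathbb A$ with $\tau(\mathrm dg)=\partial(g(p))$. This functional vanishes on null forms.

Let $\omega$ be a null form and write $\omega=\sum_jh_j\omega_j$ in $\Omega$. By Cramer's rule, $h_j=B_j/B_0$ with $\deg B_j\le m^2t$. Null forms are closed, so $\sum_j\mathrm dh_j\wedge\omega_j=0$. Contracting with $\tau$ gives

$$\sum_j\partial(h_j(p))\,\omega_j=0\quad\text{in }\Omega_{\mathcal O/\mathbb C}\otimes_{\mathcal O}\mathbb A.$$

The $\omega_j$ belong to a basis, so each $h_j(p)$ is a complex number $\kappa_j$. By (1), $B_j-\kappa_jB_0$ vanishes on $V$. Thus $h_j=\kappa_j$, as required.

Finally, if $\mathrm dX_1=\sum_jh_j\omega_j$, then Cramer's rule again gives $h_j\in\mathcal O$. Applying $\tau$ yields $1=0$. $\square$

**Lemma 4.** *Let $m\ge2$, let $V\subseteq\mathbb C^m$ be irreducible of degree at most $D=m^{2m^2}$, and let $N\ge m^{3m^3}$. Let $E\subseteq L$ be generated over $\mathbb C$ by some of the coordinates. Let $u_j,y_i,z_i$ be coordinates that are nonzero in $L$. Then, in $\Omega_{L/E}$,*

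$$\operatorname{rank}_{\mathbb C}\{\operatorname{dlog}u_j,\ \operatorname{dlog}y_i-N\operatorname{dlog}z_i\}_{i,j}\ \ge\ \operatorname{rank}_{\mathbb C}\{\operatorname{dlog}u_j,\ \operatorname{dlog}z_i\}_{i,j}.$$

*Proof.* If $L$ is algebraic over $E$, both sides are zero. Otherwise consider the generic fibre of the projection of $V$ to the coordinates generating $E$. It is an integral variety over $E$ with function field $L$. It is a linear section of $V$ after extension of scalars, so its degree is at most $D$.

Let $H$ range over the prime divisors on the normalization of its projective closure. A hyperplane section has multiplicity at most $D$ along $H$, and the divisor of a nonzero coordinate is a difference of two such sections. Hence $|\operatorname{ord}_HX_j|\le D$.

For complex numbers $\gamma_j$, indexed by the nonzero coordinates, we claim that

$$\sum_j\gamma_j\operatorname{dlog}X_j=0\text{ in }\Omega_{L/E}\iff\sum_j\gamma_j\operatorname{ord}_HX_j=0\text{ for all }H.$$

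The sum on the right is the residue of the form along $H$, which proves one direction. For the other, the solutions of the right-hand system are spanned by integer vectors. For an integer solution, $\prod_jX_j^{\gamma_j}$ has no zero or pole. It is therefore algebraic over $E$, and its logarithmic differential vanishes.

We may thus compute both ranks after replacing each $\operatorname{dlog}X_j$ by its integer vector of orders. Choose a nonzero minor of largest size for the family on the right. Its size is at most $m$ and its absolute value is at least 1. In this minor, replace each row $\operatorname{ord}z_i$ by $\operatorname{ord}z_i-N^{-1}\operatorname{ord}y_i$. The determinant changes by at most $m!\,(2D)^m/N<1$, so it remains nonzero. Up to scaling rows, it is now a minor for the family on the left. $\square$

The next lemma rests on the linear independence of high powers, due to Newman and Slater [18]. We include the short argument.

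**Lemma 5.** *Let $c_1,\dots,c_K\in\mathbb C$ be distinct, $k\ge1$ and $N\ge4^K$. Then no nonzero multilinear complex polynomial vanishes at $\big(P_{2k-1}(x+c_i)\big)_{i\le K}$.*

*Proof.* For $S\subseteq\{1,\dots,K\}$ put $f_S=\prod_{i\in S}P_{2k-2}(x+c_i)$. We must show that the $f_S^N$ are linearly independent.

No two $f_S,f_{S'}$ are proportional. To see this, cancel the factors indexed by $S\cap S'$ and order $\mathbb C$ lexicographically. The largest root of $P_{2k-2}$, minus the smallest remaining $c_i$, is a root of exactly one of the two remaining products.

Suppose $f_1^N,\dots,f_r^N$ is a minimal dependent subfamily, so that $3\le r\le2^K$. Divide the $f_j$ by their greatest common divisor. Let $\sigma$ be the sum and $\mu\ge1$ the maximum of their degrees. Up to a nonzero constant, any $r-1$ of the powers have the same nonzero Wronskian.

At any point $\xi$, omit an $f_j$ that does not vanish there. This shows that the Wronskian has order at least $(N-r+2)\sum_j\operatorname{ord}_\xi f_j$ at $\xi$. Its degree is thus at least $(N-r+2)\sigma$. Omitting an $f_j$ of degree $\mu$ shows that its degree is at most $N(\sigma-\mu)$. So $N\mu\le(r-2)\sigma\le r(r-2)\mu$, contradicting $N\ge r^2$. $\square$

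We now describe computations in which some of the starting values may depend on $x$ in an arbitrary algebraic way.

**Definition 4.** *A program of length $M$ with $W$ parameters is a list of $M$ elements of $\mathbb A$. It starts with $x$ and $W$ arbitrary elements, all of level 0. Each later entry is obtained from earlier entries, its arguments, in one of two ways.*

- *A plain step applies a complex polynomial of degree at most $M$. Its level is the largest level of an argument, or 0 if there is none.*
- *A power step forms a monomial, with arbitrary integer exponents, in one or more nonzero arguments. Its level is one more than the largest level of an argument.*

**Proposition 1.** *Let $\Delta,K\ge1$ and let $c_1,\dots,c_K\in\mathbb C$ be distinct. Suppose a program of length $M$ with $W$ parameters contains each $P_{2\Delta-1}(x+c_i)$ as an entry of level less than $\Delta$. Put $m=M+2K\Delta$. If $N\ge m^{3m^3}$, then $W\ge K$.*

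*Proof.* **Setup.** For each $i$, append the defining computation of $P_{2\Delta-1}(x+c_i)$:

$$z_{i,0}=x+c_i,\qquad y_{i,k}=z_{i,k-1}^N\quad(1\le k\le\Delta),\qquad z_{i,k}=1+y_{i,k}\quad(1\le k<\Delta).$$

Here $y_{i,k}$ is a power step and $z_{i,k}$ is a plain step, both of level $k$. The extended list is a point $p\in\mathbb A^m$. Take $V$ from Lemma 3.

From now on, the name of an entry denotes the corresponding coordinate function on $V$. By (b), the equation of every plain step holds on $V$. Also by (b), each $y_{i,\Delta}$ equals, on $V$, a coordinate of level less than $\Delta$.

The equations of the power steps need not hold on $V$. Instead, we attach to each power step $u=\prod_vv^{e_v}$ the null form

$$\omega_u=\operatorname{dlog}u-\sum_ve_v\operatorname{dlog}v\in\Omega.$$

By (a), the coordinates that occur here are nonzero in $L$. In particular, write

$$\eta_{i,k}=\omega_{y_{i,k}}=\operatorname{dlog}y_{i,k}-N\operatorname{dlog}z_{i,k-1}.$$

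Let $E_k\subseteq L$ be the field generated over $\mathbb C$ by the coordinates of level at most $k$, and let $\Omega_k$ be the $L$-span of their differentials. Let $R_k\subseteq\Omega_k$ be the $\mathbb C$-span of the forms $\omega_u$ with $u$ of level at most $k$. Thus $R_0=0$.

For a power step $u$ of level $k$ we have $\omega_u\equiv\operatorname{dlog}u\pmod{\Omega_{k-1}}$. Differentiating the equations of the plain steps in order then gives $\Omega_k=\Omega_{k-1}+LR_k$. So the natural map

$$\varphi_k:L\otimes_{\mathbb C}(R_k/R_{k-1})\longrightarrow\Omega_k/\Omega_{k-1}$$

is onto. Let $\ell_k=\dim_L\ker\varphi_k$.

The space $\Omega_0$ is spanned by the differentials of the first $W+1$ coordinates. Property (c) gives $\dim_L\Omega_\Delta\ge\dim_{\mathbb C}R_\Delta+1$. Therefore

$$\sum_{k=1}^\Delta\ell_k=\dim_{\mathbb C}R_\Delta-\dim_L\Omega_\Delta+\dim_L\Omega_0\le W.\tag{2}$$

Let $r_k$ be the $\mathbb C$-rank of $\eta_{1,k},\dots,\eta_{K,k}$ in $R_k/R_{k-1}$. We will show that

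$$r_1=K,\qquad r_{k+1}\ge r_k-\ell_k\quad(1\le k<\Delta),\qquad r_\Delta\le\ell_\Delta.\tag{3}$$

Together, (2) and (3) give $K\le W$.

**First level.** The forms $\operatorname{dlog}z_{i,0}=\mathrm dX_1/(X_1+c_i)$ are $\mathbb C$-independent, since $X_1$ is nonconstant and the $c_i$ are distinct. Lemma 4, with $E=\mathbb C$ and no $u_j$, gives $r_1=K$.

**From level $k$ to level $k+1$.** Choose a set $I$ of $r_k$ indices such that the $\eta_{i,k}$ with $i\in I$ are independent in $R_k/R_{k-1}$, and extend them to a basis of that space. Let $U$ be the image of $R_k$ in $\Omega/\Omega_{k-1}=\Omega_{L/E_{k-1}}$. It is the $\mathbb C$-span of the forms $\operatorname{dlog}u$ for the power steps $u$ of level $k$. Define

$$S=\Big\{\gamma\in\mathbb C^I:\ \sum_{i\in I}\gamma_i\operatorname{dlog}z_{i,k}\in R_k+\Omega_{k-1}\Big\}.$$

We claim that $\dim S\le\ell_k$. Put $\theta_i=y_{i,k}/(1+y_{i,k})$. Then

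$$\operatorname{dlog}z_{i,k}=\theta_i\operatorname{dlog}y_{i,k}\equiv\theta_i\eta_{i,k}\pmod{\Omega_{k-1}}.$$

So for each $\gamma\in S$ there is $\rho_\gamma\in R_k$ such that

$$\sum_{i\in I}\gamma_i\theta_i\otimes\eta_{i,k}-1\otimes\rho_\gamma\in\ker\varphi_k.\tag{4}$$

Take a basis of $S$ in reduced echelon form, with pivot set $I'\subseteq I$. For the corresponding elements (4), the coefficients of the basis vectors $\eta_{i,k}$ with $i\in I'$ form a square matrix $\operatorname{diag}(\theta_i)_{i\in I'}-B$, where $B$ has complex entries.

Its determinant is a nonzero multilinear polynomial in the $\theta_i$, since it contains their product. Multiplying by $\prod_{i\in I'}(1+y_{i,k})$ gives a multilinear polynomial in the $y_{i,k}$. That polynomial is nonzero too, because the substitution $\theta=y/(1+y)$ is invertible. Since $N\ge2^m\ge4^K$, Lemma 5 shows that it does not vanish at $p$. By (a), it is nonzero in $L$. These elements of $\ker\varphi_k$ are therefore $L$-independent, which proves the claim.

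By the claim, the forms $\operatorname{dlog}z_{i,k}$ with $i\in I$ have rank at least $r_k-\ell_k$ modulo $U$. Apply Lemma 4 with $E=E_{k-1}$, with the power steps of level $k$ as the $u_j$, and with the pairs $(y_{i,k+1},z_{i,k})$ for $i\in I$. It shows that the forms $\eta_{i,k+1}$ have rank at least $r_k-\ell_k$ modulo $R_k+\Omega_{k-1}$. Their rank modulo $R_k$ is no smaller, so $r_{k+1}\ge r_k-\ell_k$.

**Last level.** Both $y_{i,\Delta}$ and $z_{i,\Delta-1}$ lie in $E_{\Delta-1}$. Hence $\eta_{i,\Delta}\in\Omega_{\Delta-1}$, that is, $1\otimes\eta_{i,\Delta}\in\ker\varphi_\Delta$. These elements have $L$-rank $r_\Delta$, so $r_\Delta\le\ell_\Delta$. This proves (3). $\square$

For $N\ge16$, write $h(N)=(\ln N/\ln\ln N)^{1/3}$.

**Proposition 2.** *Let $N\ge16$. If a network of any depth with $s$ units and power depth less than $\Delta$ computes a nonzero constant multiple of $P_{2\Delta-1}$, then $s+2\Delta+2\ge h(N)$.*

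*Proof.* List $x$, then the values of the units, then the output rescaled to equal $P_{2\Delta-1}$. Treat each power unit as a power step, unless its value is constant, in which case it is a plain step. All other entries after $x$ are plain steps. This is a program of length $s+2$ with no parameters, whose last entry has level less than $\Delta$.

Proposition 1 with $K=1$ and $c_1=0$ forces $\ln N<m^3\ln(m^3)$ for $m=s+2\Delta+2$. Either $m^3\ge\ln N$ or $\ln(m^3)<\ln\ln N$. In both cases $m\ge h(N)$. $\square$

**Corollary 1.** *Let $d\ge3$ and $N\ge16$. Every network of depth less than $d$ that computes $P_d$, or a nonzero constant multiple of it, has at least $h(N)-d-5$ units.*

*Proof.* Suppose first that $d=2\Delta-1$. After reduction, Lemma 1 shows that the power depth is less than $\Delta$, and Proposition 2 gives $s+d+3\ge h(N)$. If $d$ is even, add one unit that raises the output to the power $N$, and apply the odd case to $P_{d+1}$. $\square$

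### 3.3 Discussion

The deep network for $P_d$ has $d$ units whatever the value of $N$, while $h(N)$ tends to infinity. **When powers have unit cost, the number of units needed to remove one layer exactly is not bounded by any function of the original number of units, at any depth $d\ge3$.**

The same holds for a small modification of the family $\mathcal F$ of [6]. Its networks are complete binary trees of depth $2i$, with products at the bottom, alternating product and sum layers, and positive weights. Take $i\ge2$, and give exponent $N$ to each edge that enters a product unit along the path from $x_1$ to the output. The subtrees hanging off this path use disjoint variables, and each can take any positive value. We can therefore fix the other inputs so that the network computes $P_{2i}(x_1)$. In a competing network, these constants can be absorbed into the weights and a nonzero output factor. So Corollary 1 applies with $d=2i$.

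Proposition 2 is tight up to a polynomial. Repeated squaring removes one level of powers with $O(\log N)$ extra units, if each square is formed by multiplying a value with a copy of it. For Corollary 1 we do not know the true rate. Expanding $P_3$ by the binomial theorem gives a network of depth $d-1$ with at most $N+d$ units.

Exactness cannot be replaced by a fixed uniform error. The function $f=P_d/P_d(1)$ increases on $[0,1]$ and has values in $[0,1]$. So it is within $\epsilon$ of a step function with at most $1/\epsilon$ jumps of size $\epsilon$, at points $x_j\in(0,1)$. As $T\to\infty$, the polynomial $(1-x^T)^{\lceil x_j^{-T}\rceil}$ stays in $[0,1]$ and tends to the indicator of $x<x_j$, uniformly away from $x_j$. Substitute these polynomials for the jumps. For large $T$, at most one of them is inaccurate at any given point. This approximates $f$ within $3\epsilon$ at depth four with at most $1/\epsilon+3$ units, for every $N$ and $d$.

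## 4 The family $\mathcal Q$

On a fixed finite domain the gap must be bounded, because every function can be tabulated. We show that after the loss of one layer, tabulation can be optimal.

### 4.1 Definition

Let $n\ge1$ and $d\ge3$. Let $a>0$ be any transcendental number, such as $\pi$, and let $N$ be any integer with

$$\log_2N\ge(2d\,4^n)^4.$$

For $b\in\{0,1\}^n$ define

$$c_b=\sum_{j=1}^n2^{j-1}b_j,\qquad Q_{d,n}(b)=P_{d-1}(a+c_b).$$

The family $\mathcal Q$ consists of these functions. The defining network has depth $d$, has $d$ units, and has at most $n+d$ weights, all positive.

### 4.2 Theoretical results

A competing network now has to be correct on only $2^n$ points, so we cannot compare polynomials in the inputs. The proof of Corollary 2 has two steps instead.

1. Turn the number $a$ into a variable, so that the competitor's weights become algebraic functions of it (Lemma 6).
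2. Run the competitor on all inputs within one program, whose parameters are these shared weights (Proposition 3).

**Lemma 6.** *Suppose a network with complex weights outputs $P_{2\Delta-1}(a+c_b)$ on every $b\in\{0,1\}^n$. Then its weights can be replaced by elements of $\mathbb A$ so that it outputs $P_{2\Delta-1}(x+c_b)$ on every $b$.*

*Proof.* With the graph and exponents fixed, the output on $b$ is an integer polynomial in the weights. The hypothesis says that a system of $2^n$ polynomial equations over $\mathbb Q(a)$ has a complex solution. By the Nullstellensatz, it has a solution in the algebraic closure of $\mathbb Q(a)$. Since $a$ is transcendental, the map $a\mapsto x$ extends to an embedding of that field into $\mathbb A$. $\square$

**Proposition 3.** *Every network of depth less than $d$ that agrees with $Q_{d,n}$ on $\{0,1\}^n$ has at least $2^n$ weights.*

*Proof.* Put $K=2^n$ and $\Delta=\lceil d/2\rceil$, and suppose there is such a network with fewer than $K$ weights. If $d$ is odd, raise its output to the power $N$, which adds no weight. In either case we have a network of depth at most $2\Delta-1$ that outputs $P_{2\Delta-1}(a+c_b)$ on every $b$.

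Reduce it by Lemma 1. It then has $W<K$ weights and $s\le2K-1$ units. In every product unit whose predecessors are all input nodes, set the exponents to 1. This changes no value on Boolean inputs. Every remaining power unit has a sum unit as a predecessor, so Lemma 1 shows that the power depth is less than $\Delta$.

Take the weights from Lemma 6 as the parameters of a program. For each $b$ in turn, append the values of the $s$ units on input $b$. A sum unit is a plain step of degree at most 2. A product unit with all exponents 1 is a plain step of degree at most $s$. A power unit is the plain step 0 if one of its predecessors has value zero. Otherwise it is a power step whose arguments are the units among its predecessors.

This program contains all $K$ polynomials $P_{2\Delta-1}(x+c_b)$ at levels below $\Delta$, and the $c_b$ are distinct. Its length is $M=1+W+Ks\le2K^2$. Hence $m=M+2K\Delta$ is at most $m_0=2dK^2$. Since $m_0\ge24$, we have $3\log_2m_0\le m_0$, and so

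$$m^{3m^3}\le2^{m_0^4}\le N.$$

Proposition 1 gives $W\ge K$, a contradiction. $\square$

**Corollary 2.** *Let $d\ge3$, and let $a$ and $N$ be as in Section 4.1. Among networks of depth less than $d$ that agree with $Q_{d,n}$ on $\{0,1\}^n$, the least number of weights is exactly $2^n$. Every such network has at least $2^{n/2}-n$ units, and for $d\ge5$ the least number of units is $\Theta(2^{n/2})$.*

*Proof.* The multilinear expansion of any function on $\{0,1\}^n$ is a network of depth at most two with at most $2^n$ weights. With Proposition 3 this proves the first claim. A network with $s$ units has at most $s(s+n)$ weights, which gives the lower bound on units.

For the upper bound on units, split the variables into two halves. Compute all multilinear monomials in the second half. For each multilinear monomial in the first half, compute its cofactor in the expansion with one sum unit, and multiply by the monomial with one product unit. Add the results. This has depth at most four and uses $O(2^{n/2})$ units. $\square$

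### 4.3 Discussion

Both upper bounds in Corollary 2 hold for every function on the cube. So the lower bound on weights cannot be raised even by one, for any choice of target. **With unit-cost powers, a function computed at depth $d$ with at most $n+d$ weights can need, at depth $d-1$, as many weights as the hardest function on $\{0,1\}^n$.**

Some growth of $N$ is necessary for this family. For $d\ge4$, expanding $P_3$ removes a layer using at most $N+n+d$ weights. So Proposition 3 would be false for $N<2^n-n-d$. Our proof requires $N$ to be doubly exponential in $n$.

## 5 Conclusion

For exact computation with unit-cost powers, the separation of [6] extends to every pair of consecutive depths from two upward, and to arbitrary complex weights. The gap becomes unbounded on real inputs, and it reaches the size of a lookup table on Boolean inputs.

Two quantitative questions remain. The cost of removing a layer from $P_d$ lies between roughly $(\log N)^{1/3}$ and $N$. A lower bound polynomial in $N$ is likely to be difficult, since strong univariate lower bounds at depth four are tied to lower bounds for the permanent [13]. It would also be interesting to prove Corollary 2 with integer weights in the deep network, or with an exponent only singly exponential in $n$.
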